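# An Instance-Optimal Generalization Bound for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract:** The information bottleneck (IB) and the deterministic information bottleneck (DIB) select a representation $T$ using a sample estimate of $I(Y;T)$. Ni, Lan, Liu and Ma bounded the error of this estimate, for all encoders at once, in terms of the entropy $H(T)$. Their bound also involves the number of representation values and several minimal probabilities. We determine the order of the expected uniform error for every distribution on a countable input space, every sample size $m$ and every entropy budget. The upper and lower bounds agree up to factors depending only on the smallest class probability, and an additive $O(1/m)$. We also prove a high-probability upper bound that holds for all encoders simultaneously. As a consequence, IB, DIB and the elastic methods between them have gaps of the same order at every budget of at least one nat. At a smaller budget $r$, DIB gains at most a factor of order $\log(e/r)$, and this factor is attained.

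## 1. Introduction

A bottleneck method looks for a representation $T$ of an input $X$ that is cheap to describe and informative about a label $Y$. Informativeness is measured by $I(Y;T)$. The cost is $I(X;T)$ in IB [1] and $H(T)$ in DIB [2]. The elastic information bottleneck (EIB) [3] uses the cost $(1-\alpha)H(T)+\alpha I(X;T)$, which also appears in [2].

In practice, $I(Y;T)$ is replaced by its empirical value, and the encoder is fitted to the same sample. The difference between the two values, called the source generalization gap (SG) in [3], must therefore be controlled uniformly over encoders. Shamir et al. [4] bounded it in terms of $I(X;T)$. Ni et al. [3] gave a sharper bound in terms of $H(T)$ and inferred that DIB should generalize better than IB. Both bounds require finite alphabets, grow with the number of values of $T$, and have order $\log m/\sqrt m$ for a fixed distribution.

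Several related bounds are known. Vera et al. [5] obtained the rate $\log m/\sqrt m$ for the cross-entropy gap when the input probabilities are bounded below. Diaz et al. [6] proved bounds that are uniform over channels for other information measures, and Liu et al. [7] gave distribution-dependent upper bounds for plug-in divergences. Kawaguchi et al. [8] and Sefidgaran et al. [9] bound a different quantity, the loss gap of a given learning algorithm.

For SG on countable alphabets, the strongest consequence of earlier work that we know comes from the continuity bound for conditional entropy of Alhejji and Smith [10]. Combined with the total variation estimates of Berend and Kontorovich [11], it gives an expected gap of order at most

$$\varepsilon\log(e/\varepsilon),\qquad \varepsilon=\sum_x\min\{p(x),\sqrt{p(x)/m}\},\tag{1}$$

for a fixed number of classes. This bound ignores both the compression of $T$ and the dependence between $X$ and $Y$.

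These results do not determine the gap of a given distribution, and upper bounds alone cannot rank two regularizers. Matching bounds for each distribution are known for linear problems [11–13]. To our knowledge, none was known for SG. The difficulty is that an encoder can place the inputs with the largest sampling errors in the same cluster as the most informative inputs, even when these are different inputs. The contributions of this paper are the following.

- We define a deterministic profile $\Gamma$ and prove that it gives the order of the expected SG for every distribution, sample size and entropy budget.
- We prove a high-probability bound for all encoders. It needs no condition on the sample size, and its constant does not depend on the input alphabet, the representation alphabet or their minimal probabilities.
- We find the order of the largest possible advantage of DIB over IB and EIB, and we obtain sharp rates on infinite alphabets.

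## 2. Problem Formulation

Let $(X,Y)\sim p$, where $\mathcal X$ is finite or countable, every $p(x)$ is positive, and $2\le|\mathcal Y|<\infty$. Put $\pi_y=p(y)$ and assume $\pi_*=\min_y\pi_y>0$. Logarithms are natural, and $a\wedge b=\min\{a,b\}$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend **only on $\pi_*$**. Note that $|\mathcal Y|\le1/\pi_*$.

Let $\hat p$ be the empirical distribution of $m\ge1$ independent examples. An encoder is a channel $p(t|x)$ into a finite set $\mathcal T$ of any size. Quantities with a hat are computed from $\hat p(x,y)p(t|x)$, and the others from $p(x,y)p(t|x)$. Define

$$\mathrm{SG}(T)=|I(Y;T)-\hat I(Y;T)|,$$

$$G_\alpha(r)=\mathbb E\sup\{\mathrm{SG}(T):(1-\alpha)H(T)+\alpha I(X;T)\le r\},\qquad0\le\alpha\le1 .$$

Thus $G_0$ corresponds to DIB and $G_1$ to IB. Our main goal is to determine $G_0$.

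Write $P(x)=p(x)$, $p_y(x)=p(x,y)$ and $g[w]=\sum_xg(x)w(x)$. A *cell* is a function $w:\mathcal X\to[0,1]$, and its *mass* is $P[w]$. An encoder is the same thing as a finite family of cells $w_t=p(t|\cdot)$ with sum $1$. For a positive summable weight $\mu$ and a random function $g\ge0$, define

$$K_\mu(g;v)=\sup\{g[w]:w\text{ a cell},\ \mu[w]\le v\},$$

$$\bar K_\mu(g;v)=\inf_{\tau\ge0}\Big\{\tau v+\sum_x(\mu(x)\wedge v)\,\mathbb E\Big(\frac{g(x)}{\mu(x)}-\tau\Big)_+\Big\}.$$

We omit the subscript when $\mu=P$. The first quantity is the largest amount of $g$ that fits into weight $v$. The second is deterministic and involves only one-dimensional distributions. When the values of $g$ are independent, it lies within a factor $6$ of the expectation of the first (Lemma A1).

Two noise models will be used. Let the variables $Z_x-1$ be independent standard exponentials, and let $\Pi_x$ be independent Poisson variables with means $mp(x)$. Put

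$$\xi^\mu(x)=\mu(x)\wedge\sqrt{\mu(x)Z_x/m},\qquad\xi_y=\xi^{p_y},\qquad\nu(x)=\Pi_x/m-p(x).$$

For a function $d$ on $\mathcal X$, let $Q(d)=d^2/(P+|d|)$. The dependence between input and label enters through

$$\ell_y(x)=\log\frac{p(y|x)}{\pi_y}\in[-\infty,\infty),\qquad S_y(\lambda)=\Pr\big[|\ell_y(X)|>\lambda\big].$$

**Definition 1** (Generalization profile). *Let $\omega_y(v)=\bar K(\xi_y;v)$ and $V(s)=\bar K(Q(\nu);s)$. The profile of $p$ at sample size $m$ is*

$$\Gamma(s)=\sum_y\Gamma_y(s)+V(s),\qquad\Gamma_y(s)=\int_0^\infty\omega_y\big(e^{-\lambda}(s\wedge S_y(\lambda))\big)\,d\lambda.\tag{2}$$

The term $\Gamma_y$ accounts for sampling errors combined with true label information. The term $V$ accounts for apparent information produced by sampling errors alone. The functions $K_\mu(g;\cdot)$, $\bar K_\mu(g;\cdot)$ and $\Gamma$ are nonnegative, nondecreasing and concave. Hence multiplying the argument by $a\ge1$ multiplies the value by at most $a$. We use this fact without further comment.

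## 3. Main Results

### 3.1. Source Generalization under an Entropy Budget

We first recall the result to be improved.

**Theorem 1** (The previous generalization bound [3, Theorem 3]). *For finite alphabets and sufficiently large $m$, with probability at least $1-\delta$, all $T$ satisfy*

$$\mathrm{SG}(T)\le\frac1{\sqrt m}\Big((C_1+C_3)\sqrt{|\mathcal T|-1}+C_2H(T)+C_4H(T|Y)+C_5\sqrt{(\log|\mathcal T|-\hat H(T|Y))\hat H(T|Y)}\Big).$$

The coefficients here depend on minimal probabilities. In particular, the proof in [3] requires $D\le1$ and gives

$$\frac{C_1}{\sqrt m}=D\log\frac1D,\qquad\frac{C_2}{\sqrt m}=\frac D{\sqrt{\min_tp(t)}},\qquad D=\frac{2+\sqrt{2\log((|\mathcal Y|+2)/\delta)}}{\sqrt{m\min_xp(x)}}.$$

We measure the complexity of an encoder by the Le Cam divergence of $(X,T)$ from independence,

$$\mathrm{LC}(T)=\frac12\sum_{x,t}\frac{(p(x,t)-p(x)p(t))^2}{p(x,t)+p(x)p(t)}\in[0,1].$$

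All the regularizers above control it. Put

$$s_\alpha(r)=\frac r{1+(1-\alpha)\log(1/r)}\quad(0<r\le1),\qquad s_\alpha(r)=1\quad(r>1).$$

**Lemma 1.** *If $(1-\alpha)H(T)+\alpha I(X;T)\le r$, then $\mathrm{LC}(T)\le4s_\alpha(r)$.*

**Theorem 2** (The instance-optimal generalization bound). *The following statements hold for every $p$ and every $m\ge1$.*

*(a) Let $0<\delta<1$. With probability at least $1-\delta$, for all $s\in(0,1]$ and all $T$ with $\mathrm{LC}(T)\le s$,*

$$\mathrm{SG}(T)\le C\Big(\Gamma(s)+\sqrt{\frac{sL}m}+\frac Lm\Big),\qquad L=\log\frac{e\log(e/s)}\delta.\tag{3}$$

*(b) For every $s\in(0,1]$, we have $\mathbb E\sup_{\mathrm{LC}(T)\le s}\mathrm{SG}(T)\le C\Gamma(s)+C/m$.*

*(c) For every entropy budget $h>0$,*

$$c\,\Gamma(s_0(h))-\frac Cm\ \le\ \mathbb E\sup_{H(T)\le h}\big(\hat I(Y;T)-I(Y;T)\big)\ \le\ G_0(h)\ \le\ C\,\Gamma(s_0(h))+\frac Cm.\tag{4}$$

**Proof outline.** Appendix A contains the complete proof. The arguments of [3,4] estimate $H(T)$ and $H(T|Y)$ separately, which loses the cancellation between them. We expand the contribution of each cell to the mutual information directly. The expansion has a linear part, a quadratic part, and a logarithmic part coming from cells in which some label is almost absent. After summation over cells, each part is bounded by quantities $K_\mu$ that no longer involve the encoder.

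For the lower bound, convexity lets us replace the sample by a symmetric perturbation of a single label. We sort the inputs once by perturbation size and once by $|\ell_y|$, and join corresponding portions of the two lists into cells. This is the pairing behind the Hardy–Littlewood rearrangement inequality [14]. The masses of these cells are bounded by a geometric sequence, so one encoder of small entropy captures all scales together. A second construction captures $V$. □

To compare the two theorems, suppose $\mathcal X$ is finite. By Cauchy–Schwarz, $K(\xi_y;v)\le(v\sum_xZ_x/m)^{1/2}$, so Lemma A1 gives $\omega_y(v)\lesssim\sqrt{v|\mathcal X|/m}$. Taking $\tau=0$ gives $V(s)\le|\mathcal X|/m$. Thus (3) implies

$$\mathrm{SG}(T)\lesssim\sqrt{\frac{s(|\mathcal X|+L)}m}+\frac{|\mathcal X|+L}m.\tag{5}$$

Already at $s=1$, this is $O(D)$ in the range of Theorem 1, whose first term alone is $D\log(1/D)\sqrt{|\mathcal T|-1}$. For small entropy, Lemma 1 allows $s$ of order $H(T)/\log(e/H(T))$. The full profile can be much smaller than (5). By (4), no uniform bound depending only on $p$, $m$ and $h$ can improve on it in expectation, apart from constant factors and $O(1/m)$.

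### 3.2. Comparison of IB, DIB and EIB

The lower bound allows us to compare the gaps of the three methods.

**Corollary 1.** *Let $0\le\alpha\le1$. If $r\ge1$, including $r=\infty$, then $G_\alpha(r)+1/m\asymp\Gamma(1)+1/m$. If $0<r\le1$, then*

$$1\le\frac{G_\alpha(r)+1/m}{G_0(r)+1/m}\lesssim\frac{\log(e/r)}{1+(1-\alpha)\log(1/r)}.\tag{6}$$

*If $\mathcal X$ is finite and $I(X;Y)>0$, the upper bound in (6) is attained for all sufficiently large $m$, up to a factor depending only on $\pi_*$ and $\min_xp(x)$.*

The advantage of DIB suggested in [3] therefore exists at small budgets, and it is at most logarithmic. Once one nat is allowed, none of these regularizers lowers the order of the uniform gap. These statements concern the worst encoder within a budget, as Theorem 1 does. The minimizer of a particular objective may have a smaller gap.

## 4. Examples

We evaluate the profile in two settings. The calculations are in Appendix A.4.

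### 4.1. Uniform Inputs

**Corollary 2.** *Let $X$ be uniform on an even number $N$ of points, and let $Y$ be binary. Suppose $p(1|x)=(1+\gamma)/2$ on half the points and $(1-\gamma)/2$ on the rest, where $0\le\gamma\le1$. If $h\le1$, $s_0(h)\ge1/N$ and $m\ge N\log(e/s_0(h))$, then, with absolute constants,*

$$G_0(h)+\frac1m\asymp\gamma h\sqrt{\frac N{m\log(e/h)}}+\frac{hN}m.$$

As the labels become less informative, the rate passes from $m^{-1/2}$ to $m^{-1}$. The dependence on $h$ is nearly linear, although the leading term of (5) behaves nearly like $\sqrt h$.

### 4.2. Infinite Input Alphabets

Let $\mathcal X=\mathbb N$ with $p(1)\ge p(2)\ge\cdots>0$. Put $\varepsilon_m(x)=p(x)\wedge\sqrt{p(x)/m}$ and $R(x)=\sum_{x'\ge x}p(x')$.

**Corollary 3.** *Fix $p$ and $h>0$. As $m\to\infty$, with constants depending on $p$ and $h$:*

1. *If $X$ and $Y$ are independent, then $G_0(h)\asymp\sum_x(p(x)\wedge m^{-1})$.*
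2. *If $I(X;Y)>0$ and $\inf_{x,y}p(y|x)>0$, then $G_0(h)\asymp\sum_x\varepsilon_m(x)$.*
3. *If $Y$ is a function of $X$, then $G_0(h)\asymp\sum_x\varepsilon_m(x)\log(e/R(x))$.*

By monotone convergence, the gap is $O(m^{-1/2})$ in the second case exactly when $\sum_x\sqrt{p(x)}<\infty$. In the third case, the condition is $\sum_x\sqrt{p(x)}\log(e/R(x))<\infty$. Table 1 lists the rates for power laws, to which Theorem 1 does not apply. Deterministic labels can have a gap of strictly larger order than noisy labels.

**Table 1.** The order of $G_0(h)$ for $p(x)\propto x^{-a}$, and the earlier bound (1).

| Exponent | Independent labels | Noisy labels | Deterministic labels | Bound (1) |
|---|---|---|---|---|
| $1<a<2$ | $m^{1/a-1}$ | $m^{1/a-1}$ | $m^{1/a-1}\log m$ | $m^{1/a-1}\log m$ |
| $a=2$ | $m^{-1/2}$ | $m^{-1/2}\log m$ | $m^{-1/2}\log^2m$ | $m^{-1/2}\log^2m$ |
| $a>2$ | $m^{1/a-1}$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}\log m$ |

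## 5. Conclusions and Future Work

The profile $\Gamma$ determines the expected uniform SG under an entropy budget for each data distribution. It replaces the minimal input and representation probabilities of earlier bounds by the sizes of the sampling errors and the distribution of the label information.

Several questions remain. We have not optimized the dependence on $\pi_*$, which matters when there are many classes, and we do not claim that the confidence terms in (3) are sharp for every distribution. For IB at small budgets, Corollary 1 determines the gap of a general distribution only within a factor $\log(e/r)$. Finally, Proposition A1 below holds with any second distribution in place of $\hat p$, so it may also be useful for the target domain in transfer learning.

## Appendix A. Missing Proofs

### Appendix A.1. Notation and Auxiliary Lemmas

Let $\psi(z)=z\log z-z+1$ and $\chi(z)=z^2/(1+|z|)$, so that $Q(d)=P\chi(d/P)$. The function $\chi$ is convex and increasing in $|z|$, and $\chi(az)\le a^2\chi(z)$ for $a\ge1$.

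For $a\in[0,\infty)^{\mathcal Y}$, let $|a|=\sum_ya_y$. For a finite measure $q$ on $\mathcal X\times\mathcal Y$, let $q_y=q(\cdot,y)$ and $q[w]=(q_y[w])_y$. Define

$$F(a)=\sum_ya_y\log\frac{a_y}{\pi_y|a|},\qquad J_T(q)=\sum_tF(q[w_t]).$$

Since $F(a)=|a|D_{KL}(a/|a|\,\|\,\pi)$, the function $F$ is convex and homogeneous of degree one, with $0\le F(a)\le|a|\log(1/\pi_*)$. Pinsker's inequality and the bound of KL divergence by chi-square divergence give

$$\max_y\frac{2(a_y-\pi_y|a|)^2}{|a|}\le F(a)\le\sum_y\frac{(a_y-\pi_y|a|)^2}{\pi_y|a|}.\tag{A1}$$

If $q$ is a probability distribution, the label information under $q$ is

$$I_q(Y;T)=J_T(q)-F(q[1]).\tag{A2}$$

In particular, $I(Y;T)=J_T(p)$, and (A1) gives $\mathbb EF(\hat p[1])\le|\mathcal Y|/m$.

Put $\eta_y=p_y-\pi_yP$ and $z_y(w)=p_y[w]/(\pi_yP[w])$. Zero cells are omitted from all sums. Since $|a-b|\le1\wedge|\log(a/b)|$ for $a\in[0,1]$ and $b\in(0,1]$,

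$$\eta_y[1]=0,\qquad|\eta_y|\le P\int_0^1\mathbf 1\{|\ell_y|>\lambda\}\,d\lambda.\tag{A3}$$

For fixed $s$, write $v_y(\lambda)=s\wedge S_y(\lambda)$. Also let $\omega(v)=\bar K(\xi^P;v)$.

**Proof of Lemma 1.** We may assume $r\le1$ and $u=\mathrm{LC}(T)>0$. We have $(a-b)^2/(2(a+b))\le(\sqrt a-\sqrt b)^2$, and the sum of the latter terms is at most the KL divergence. Hence $u\le I(X;T)\le r$.

Let $\beta=1-\max_tp(t)$. Each cell satisfies $P[|w_t-p(t)|]\le2p(t)$, and $\sum_t(w_t-p(t))=0$. Bounding the term of the largest cell by the sum of the others gives $u\le\frac12\sum_tP[|w_t-p(t)|]\le2\beta$. Moreover, $H(T)\ge\beta\log(1/\beta)$ and $H(T)\ge-\log(1-\beta)\ge\beta$. Therefore

$$H(T)\ge\tfrac12\beta\log(e/\beta)\ge\tfrac14u\log(e/u)\ge\tfrac14u\log(e/r).$$

It follows that $r\ge\frac u4(\alpha+(1-\alpha)\log(e/r))$, which is the claim. □

The next lemma is a weighted version of familiar estimates for order statistics of independent variables (compare [15]). Its proof is the threshold argument used for prophet inequalities.

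**Lemma A1.** *We have $\mathbb EK_\mu(g;v)\le\bar K_\mu(g;v)$. If the $g(x)$ are independent, then also $\bar K_\mu(g;v)\le6\,\mathbb EK_\mu(g;v)$.*

**Proof.** Let $c_x=\mu(x)\wedge v$, $\sigma_x=g(x)/\mu(x)$ and $K=K_\mu(g;v)$. A feasible cell has $w(x)\mu(x)\le c_x$, so $g[w]\le\tau v+\sum_xc_x(\sigma_x-\tau)_+$. This proves the first claim.

For the second, we may assume $0<\mathbb EK<\infty$. Let $\tau=2\mathbb EK/v$ and $U=\sum_xc_x\mathbf 1\{\sigma_x>\tau\}$. If $U\ge v$, then $K\ge\tau v$. Thus $\Pr[U<v]\ge1/2$. If $U\le2v$, then $K\ge\frac12\sum_xc_x(\sigma_x-\tau)_+$. For each $x$, consider the event that the terms of $U$ other than the $x$-th sum to less than $v$. It is independent of $\sigma_x$, has probability at least $1/2$, and implies $U\le2v$. Hence $\sum_xc_x\mathbb E(\sigma_x-\tau)_+\le4\mathbb EK$. □

We use Bernstein's inequality in the following form. If $B$ is binomial or Poisson with mean at most $n$, then $\Pr[|B-\mathbb EB|>\sqrt{2nt}+t]\le2e^{-t}$. Consequently, with $Z$ distributed as $Z_x$,

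$$|B-\mathbb EB|/n\ \text{ is stochastically dominated by }\ \sqrt{2Z/n}+Z/n.\tag{A4}$$

**Lemma A2.** *Suppose $md(x)=B_x-\mathbb EB_x$, where $B_x$ is binomial or Poisson with mean at most $m\mu(x)$. Then $u\wedge\mathbb EK_\mu(|d|;u)\le9\bar K_\mu(\xi^\mu;u)$.*

**Proof.** Fix $x$. Put $n=m\mu(x)$, $W=|d(x)|/\mu(x)$ and $\sigma=1\wedge\sqrt{Z/n}$, which has the law of $\xi^\mu(x)/\mu(x)$. We claim that

$$\mathbb E(W-3\tau)_+\le9\,\mathbb E(\sigma-\tau)_+\qquad(0\le\tau\le1/2).$$

If $n\le1$, this holds because $\sigma=1$ and $\mathbb EW\le2$. If $n>1$, then $W$ is dominated by $3\sigma+3(Z/n-1)_+$, by (A4). The claim then follows from

$$\mathbb E(Z/n-1)_+=\Pr[Z>n]/n\le2\,\mathbb E(\sigma-\tau)_+.$$

The claim and Lemma A1 handle thresholds $\tau\le1/2$ in the definition of $\bar K_\mu(\xi^\mu;u)$. For $\tau>1/2$, use $u\le2\tau u$. □

Write $A\preceq B$ if $\mathbb Ef(A)\le\mathbb Ef(B)$ for all convex $f$. We use three standard facts [16]:

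- For centered variables, it suffices to check $f(z)=(\pm z-t)_+$ with $t\ge0$.
- If $A\preceq B$, there is a coupling with $\mathbb E[B|A]=A$ (Strassen's theorem).
- After centering, a binomial variable is dominated in this order by any Poisson variable of equal or larger mean.

**Lemma A3.** *Let $B$ be Poisson with mean $n$, let $\varsigma$ be a uniform sign independent of $Z$, and let $c_0=1/3000$. Then $c_0\varsigma(n\wedge\sqrt{nZ})\preceq B-n$.*

**Proof.** It suffices to consider $0\le t<c_0n$. If $n<1$, then $\mathbb E(\pm(B-n)-t)_+\ge ne^{-n}-t\ge c_0n-t$, which is enough.

Let $n\ge1$. A standardized Poisson variable $U$ with parameter at least $1$ has $\mathbb EU^4\le4$. By Hölder's inequality, $\mathbb E(\pm U)_+\ge1/4$. By Cauchy–Schwarz, $\Pr[\pm U\ge1/8]\ge1/64$. Splitting $B$ into $j$ independent parts of equal mean gives the standard estimate

$$\Pr[\pm(B-n)\ge\sqrt{nj}/8]\ge64^{-j}\qquad(j\in\mathbb N,\ 1\le j\le n).\tag{A5}$$

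Take $j=\max\{1,\lceil256t^2/n\rceil\}\le n$. Then

$$\mathbb E(\pm(B-n)-t)_+\ge\frac{\sqrt n}{1024}\,64^{-256t^2/n}.$$

The corresponding expectation for $c_0\varsigma(n\wedge\sqrt{nZ})$ is at most $\int_t^\infty e^{1-z^2/(c_0^2n)}dz\le ec_0\sqrt n\,e^{-t^2/(c_0^2n)}$, which is smaller. □

**Lemma A4.** *For each $y$, we have $\int_0^1\omega(v_y(\lambda))\,d\lambda\lesssim\sum_{y'}\Gamma_{y'}(s)$.*

**Proof.** Where $p(y|x)\ge\pi_y/2$, we have $\xi^P\le2\xi_y/\pi_*$. At any other $x$, the remaining labels have total conditional probability greater than $(1+\pi_*/2)(1-\pi_y)$. Hence some $y'$ has $\ell_{y'}(x)>c_1:=\log(1+\pi_*/2)$, and then $\xi^P(x)\le\xi_{y'}(x)/\pi_*$. By Lemma A1, for $v\le s$,

$$\omega(v)\lesssim\omega_y(v)+\sum_{y'}\omega_{y'}(v_{y'}(c_1)).$$

Finally, (2) gives $\int_0^1\omega_y(v_y(\lambda))d\lambda\le e\Gamma_y(s)$ and $c_1\omega_{y'}(v_{y'}(c_1))\le e^{c_1}\Gamma_{y'}(s)$. □

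### Appendix A.2. Upper Bounds

We begin with a deterministic inequality. For a probability distribution $q$, put $d_y=q_y-p_y$ and $M_y(\mu,u)=u\wedge K_\mu(|d_y|;u)$. Define $\hat V_y=K(Q(d_y);s)$ and

$$\hat\Gamma_y=\int_0^1M_y(P,v_y(\lambda))\,d\lambda+\int_1^\infty M_y\big(p_y+e^{-\lambda}P,\ e^{-\lambda}v_y(\lambda/2)\big)\,d\lambda.$$

**Proposition A1.** *Every encoder with $\mathrm{LC}(T)\le s$ satisfies*

$$|I_q(Y;T)-I(Y;T)|\lesssim\sum_y\Big(\hat\Gamma_y+\hat V_y+|d_y[1]|\int_0^1v_y(\lambda)\,d\lambda+d_y[1]^2\Big).$$

**Proof.** By (A1) and (A2), it suffices to bound $|J_T(q)-J_T(p)|$.

*Step 1: a single cell.* Let $a=p[w]$, $b=q[w]$, $\Delta_y=b_y-a_y$ and $z_y=z_y(w)$. Let $f(z)=\log z$ for $z\ge1/4$, and $f(z)=0$ otherwise. We claim

$$\Big|F(b)-F(a)-\sum_y\Delta_yf(z_y)\Big|\lesssim\sum_y\frac{\Delta_y^2}{|a|+|\Delta_y|}+\sum_y\int_1^\infty\mathbf 1\{z_y\le e^{-\lambda}\}\big(|\Delta_y|\wedge e^{-\lambda}|a|\big)d\lambda.\tag{A6}$$

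Put $\theta_y=\Delta_y/(\pi_y|a|)$. If some $|\theta_y|>1/8$, the left side is $O(|a|+\max_y|\Delta_y|)$, and the first sum dominates it up to a constant. Otherwise use the identity

$$F(b)-F(a)=\sum_y\pi_y|a|\big(\psi(z_y+\theta_y)-\psi(z_y)\big)-|a|\psi(|b|/|a|).$$

The last term has size at most $(\sum_y\Delta_y)^2/|a|$. If $z_y\ge1/4$, the difference in parentheses is within $4\theta_y^2$ of $\theta_y\log z_y$.

If $z_y<1/4$ and $\theta_y\ne0$, put $\rho=\max\{z_y,|\theta_y|\}<1/4$. The size of the difference is the integral of $\log(1/z)$ over a subinterval of $[0,1]$ with length $|\theta_y|$ and right endpoint at least $\rho$. It is therefore at most

$$|\theta_y|\big(1+\log(1/\rho)\big)\le7|\theta_y|\int_1^\infty\mathbf 1\{\rho\le e^{-\lambda}\}\,d\lambda.$$

This proves (A6). We now fix $y$ and sum each part of (A6) over the cells. Write $\bar w_t=w_t-p(t)$ and $z_t=z_y(w_t)$.

*Step 2: the quadratic part.* The function $W=\frac12\sum_t\bar w_t^2/(w_t+p(t))$ is a cell of mass $\mathrm{LC}(T)$. By Cauchy–Schwarz,

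$$d_y[\bar w_t]^2\le Q(d_y)\Big[\frac{\bar w_t^2}{w_t+p(t)}\Big]\cdot(P+|d_y|)[w_t+p(t)].$$

Since $|d_y|\le d_y+2P$ and $|d_y|[1]\le2$, the last factor is at most $6(p(t)+|d_y[w_t]|)$. Using $d_y[w_t]=p(t)d_y[1]+d_y[\bar w_t]$, we obtain

$$\sum_t\frac{d_y[w_t]^2}{p(t)+|d_y[w_t]|}\le2d_y[1]^2+24\hat V_y.$$

*Step 3: the linear part.* For every summable $g$,

$$\sum_t\frac{|g[\bar w_t]|\,|\eta_y[\bar w_t]|}{p(t)}\le4\int_0^1K(|g|;v_y(\lambda))\,d\lambda.\tag{A7}$$

Indeed, by (A3) the left side is at most $4\int_0^1|g|[W_\lambda]d\lambda$, where

$$W_\lambda=\sum_t|\bar w_t|\,\frac{P\big[|\bar w_t|\mathbf 1\{|\ell_y|>\lambda\}\big]}{4p(t)}.$$

The inequalities $P[|\bar w_t|]\le2p(t)$ and $\sum_t|\bar w_t|\le2$ show that $W_\lambda\le1$ and $P[W_\lambda]\le S_y(\lambda)$. Cauchy–Schwarz gives $P[W_\lambda]\le\sum_tP[|\bar w_t|]^2/(4p(t))\le\mathrm{LC}(T)$. This proves (A7).

Since $z_t-1=\eta_y[\bar w_t]/(\pi_yp(t))$ and $|\eta_y|\le P$, the choice $g=\eta_y$ yields

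$$\sum_tp(t)(z_t-1)^2\lesssim\int_0^1v_y(\lambda)\,d\lambda\le s.\tag{A8}$$

As $\sum_tp(t)(z_t-1)=0$, we have

$$\sum_td_y[w_t]f(z_t)=\sum_td_y[\bar w_t]f(z_t)+d_y[1]\sum_tp(t)\big(f(z_t)-(z_t-1)\big).$$

Here $|f(z)|\le2|z-1|$ and $|f(z)-(z-1)|\le2(z-1)^2$. Apply (A7) to the first sum and (A8) to the second. This gives the required bound, because $|d_y|\le(|d_y|\wedge P)+Q(d_y)$ implies $K(|d_y|;v)\le M_y(P,v)+\hat V_y$ for $v\le s$.

*Step 4: the logarithmic part.* Fix $\lambda\ge1$, and now let $W$ be the sum of the cells with $z_t\le e^{-\lambda}$. Their total contribution to the integrand in (A6) is at most $|d_y|[W]\wedge e^{-\lambda}P[W]$.

We have $p_y[W]\le\pi_ye^{-\lambda}P[W]$. By Markov's inequality, at most a fraction $e^{-\lambda/2}$ of the mass of $W$ lies in $\{\ell_y\ge-\lambda/2\}$. Hence $P[W]\le3S_y(\lambda/2)$. Also, $P[W]\lesssim s$ by (A8). Therefore

$$(p_y+e^{-\lambda}P)[W]\le2e^{-\lambda}P[W]\lesssim e^{-\lambda}v_y(\lambda/2).$$

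The contribution is thus at most a constant times the second integrand in $\hat\Gamma_y$. □

**Proof of Theorem 2(b).** Take $q=\hat p$. Let $\bar M_y(\mu,u)=u\wedge\mathbb EK_\mu(|d_y|;u)$, and define $\bar\Gamma_y$ as $\hat\Gamma_y$ with $\bar M_y$ in place of $M_y$. Then $\mathbb E\hat\Gamma_y\le\bar\Gamma_y$. Lemma A2 gives $\bar M_y(P,v)\le9\omega(v)$.

Next let $\mu=p_y+e^{-\lambda}P$, and suppose $\mu[w]\le e^{-\lambda}v$. On $\{p(y|x)\ge e^{-\lambda/2}\}$, the cell $w$ has mass at most $e^{-\lambda/2}v$, and $\xi^\mu\le2\xi_y$. On the complement, it has mass at most $v$, and $\xi^\mu\le2e^{-\lambda/4}\xi^P$. Lemmas A1 and A2 give

$$\bar M_y(\mu,e^{-\lambda}v)\lesssim\omega_y(e^{-\lambda/2}v)+e^{-\lambda/4}\omega(v).$$

Put $v=v_y(\lambda/2)$ and integrate. Since $\omega(v_y(1/2))\le2\int_0^1\omega(v_y(\lambda))d\lambda$, Lemma A4 shows that

$$\bar\Gamma_y\lesssim\Gamma(s).\tag{A9}$$

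The function $z\mapsto(\chi(z)-\tau)_+$ is convex, and $d_y(x)\preceq\nu(x)$. Hence $\mathbb E\hat V_y\le\bar K(Q(d_y);s)\le V(s)$. Finally, $\mathbb E\,d_y[1]^2\le1/m$, and $\xi^P\ge P/\sqrt m$ implies $v/\sqrt m\le\omega(v)$ for $v\le1$. By Lemma A4, the last two terms in Proposition A1 have expectation $O(\Gamma(s)+1/m)$. □

**Proof of Theorem 2(a).** We use the following consequence of Bousquet's form of Talagrand's inequality [17]. Let $U$ be the supremum of $|\mathbb E_{\hat p}\phi-\mathbb E_p\phi|$ over a class of functions with $|\phi|\le1$ and $\mathbb E_p\phi^2\le u$. For each $k>0$, with probability at least $1-e^{-k}$,

$$U\le2\mathbb EU+\sqrt{2uk/m}+3k/m.\tag{A10}$$

Our sample space is countable, so a countable subclass gives the same supremum.

Fix $s$ and $y$. For $\mu\ge p_y$, the variable $K_\mu(|d_y|;u)$ is the supremum of $d_y[\phi]$ over $|\phi|\le1$ with $\mu[|\phi|]\le u$, so (A10) applies. After truncation at $u$, it gives $M_y\le2\bar M_y+4\sqrt{uk/m}$ with probability at least $1-e^{-k}$. Integrating this tail bound gives the moment bound $\|M_y\|_k\lesssim\bar M_y+\sqrt{uk/m}$ for $k\ge1$. Minkowski's inequality, (A9) and Markov's inequality now show that

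$$\hat\Gamma_y\lesssim\Gamma(s)+\sqrt{sk/m}$$

with probability at least $1-e^{-k}$.

For $\hat V_y$, we use a localization argument in the manner of [18]. Let

$$U=\sup\{d_y[w\phi]:w\text{ a cell},\ P[w]\le s,\ |\phi|\le1,\ P[w\phi^2]\le\rho\}.$$

Considering $|d_y|\le P$ and $|d_y|>P$ separately gives $d_y\phi\le8Q(d_y)+P\phi^2/16$. Hence $\mathbb EU\le8V(s)+\rho/16$. Take $\rho=C(V(s)+k/m)$ with $C$ large. By (A10), $U<\rho$ with probability at least $1-e^{-k}$.

On this event, $\hat V_y\le\rho$. Otherwise, scaling down a cell would give $P[w]\le s$ and $Q(d_y)[w]=\rho$. The function $\phi=d_y/(P+|d_y|)$ satisfies $P\phi^2\le Q(d_y)=d_y\phi$, so we would have $U\ge\rho$.

Hoeffding's inequality gives $|d_y[1]|\le\sqrt{k/m}$ with probability at least $1-e^{-k}$ for $k\ge1$. By Proposition A1, (3) therefore holds at our fixed $s$, with $k$ in place of $L$, outside an event of probability $3|\mathcal Y|e^{-k}$. Take a union bound over $s=2^{-j}$, $j\ge0$, with $k=\log(6|\mathcal Y|(j+1)^2/\delta)$. Rounding a general $s$ up to this grid finishes the proof. □

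### Appendix A.3. Lower Bound

Let $0<s\le s_*$, where $s_*\le\pi_*/4$ is a sufficiently small constant depending on $\pi_*$. Let $\mathcal C$ consist of the encoders $(w_0,w_1,\dots,w_n)$, with $n$ arbitrary, such that $P[w_j]\le s2^{-j}$ for $j\ge1$. Each of them satisfies

$$H(T)\le\sum_{j\ge1}P[w_j]\log\frac e{P[w_j]}\le s\log\frac{4e}s.\tag{A11}$$

Define

$$\Phi(q)=\sup_{T\in\mathcal C}\big(J_T(q)-J_T(p)\big),\qquad G=\mathbb E\Phi(\hat p)+\frac1m,\qquad\bar\eta=\max_yK(|\eta_y|;s).$$

The function $\Phi$ is convex, and it is nonnegative because $\mathcal C$ contains the constant encoder. Our aim is to prove $\Gamma(s)\lesssim G$. If $q$ vanishes wherever $p$ does, the tangent inequality for $F$ gives

$$J_T(q)-J_T(p)\ge\sum_{t,y}(q_y-p_y)[w_t]\log z_y(w_t),\tag{A12}$$

where terms with $z_y(w_t)=0$ are omitted.

**Lemma A5.** *We have $\bar\eta/\sqrt m\lesssim G$.*

**Proof.** Assume $\bar\eta>0$. Choose a label $y_0$ and a cell $W$ of mass at most $s$ with $|\eta_{y_0}[W]|\ge\bar\eta/3$. A median $b$ of $W(X)$ is at most $2s$. Both $(W-b)_+$ and $(b-W)_+$ have mass at most $s$ and support of probability at most $1/2$. Since $\eta_{y_0}[1]=0$, one of them, call it $w$, satisfies $|\eta_{y_0}[w]|\ge\bar\eta/6$.

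Put $v=P[w]$, $g=w/v-1$, $g_y=\mathbb E[g(X)|Y=y]=\eta_y[w]/(\pi_yv)$ and $\gamma=\max_y|g_y|$. Then

$$P[g]=0,\qquad P[g_+]\ge\tfrac12,\qquad-1\le g_y\le1/\pi_*,\qquad\bar\eta\le6v\gamma.$$

For $\theta\in\{1/4,1/2\}$, consider the encoder in $\mathcal C$ with $w_1=\beta(1+\theta g)$ and $w_0=1-w_1$, where $\beta=v/2$. It has

$$z_y(w_1)=1+\theta g_y,\qquad z_y(w_0)=1-\frac{\beta\theta g_y}{1-\beta}.$$

Let $\phi(x,y)=\sum_tw_t(x)\log z_y(w_t)$. By (A12), symmetrization and Khintchine's inequality,

$$G\ge\tfrac12\mathbb E|\mathbb E_{\hat p}\phi-\mathbb E_p\phi|\gtrsim\mathbb E|\phi-\mathbb E\phi|/\sqrt m.$$

It suffices to show that $\mathbb E|\phi-\mathbb E\phi|\gtrsim\beta\gamma$ for one of the two values of $\theta$.

Suppose first that $\gamma\le\pi_*/28$. For every $y$,

$$\mathbb E\big[|g(X)-g_y|\,\big|\,Y=y\big]\ge P[g_+]-\frac{|\eta_y|[w]}{\pi_yv}-\gamma\ge\frac14.$$

Moreover,

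$$\phi-\mathbb E[\phi|Y]=\beta\theta(g(X)-g_Y)\log\frac{z_Y(w_1)}{z_Y(w_0)}.$$

At a label with $|g_y|=\gamma$, the logarithm has size at least $|\log(1+\theta g_y)|\gtrsim\gamma$. Thus $2\mathbb E|\phi-\mathbb E\phi|\ge\mathbb E|\phi-\mathbb E[\phi|Y]|\gtrsim\beta\gamma$.

Now suppose $\gamma>\pi_*/28$. Since $\sum_y\pi_yg_y=0$, there are labels with $g_y\ge\pi_*^2/28$ and $g_{y'}\le0$. Use the formula

$$\frac{\psi(1+\theta z)}{\theta^2}=z^2\int_0^1\frac{1-t}{1+t\theta z}\,dt.$$

As $\theta$ goes from $1/4$ to $1/2$, this decreases by at least a positive constant for $z=g_y$, and it does not decrease for $z=g_{y'}$. So one of the two values of $\theta$ has $|\psi(1+\theta g_y)-\psi(1+\theta g_{y'})|\gtrsim1$. Also,

$$\mathbb E[\phi|Y]=\sum_tp(t)\psi(z_Y(w_t))=\beta\psi(1+\theta g_Y)+O(\beta^2).$$

For small $s_*$, two conditional means of $\phi$ therefore differ by at least $c\beta$. Hence $\mathbb E|\phi-\mathbb E\phi|\gtrsim\beta\gtrsim\beta\gamma$. □

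Let $\Phi_y(d)$ be the value of $\Phi$ at the measure obtained from $p$ by replacing $p_y$ with $p_y+d$. Let $\nu_y(x)=\Pi_{xy}/m-p(x,y)$, where the $\Pi_{xy}$ are independent Poisson variables with means $mp(x,y)$.

**Lemma A6.** *For every $y$, we have $\mathbb E\Phi_y(\nu_y/2)\lesssim G$.*

**Proof.** Draw a Poisson number $n$ of examples, with mean $2m$. Let $\hat p_n$ be their empirical distribution and $\tilde p=(n/2m)\hat p_n$, with $\tilde p=0$ if $n=0$. Then $\tilde p-p$ is distributed as the average of two independent copies of $(\nu_{y'})_{y'}$. Conditioning on the $y$-th component of the first copy gives $\mathbb E\Phi_y(\nu_y/2)\le\mathbb E\Phi(\tilde p)$. By homogeneity,

$$\Phi(\tilde p)\le\frac n{2m}\Phi(\hat p_n)+\Big|\frac n{2m}-1\Big|\sup_{T\in\mathcal C}J_T(p).$$

For fixed $n\ge m$, averaging over subsamples of size $m$ gives $\mathbb E\Phi(\hat p_n)\le\mathbb E\Phi(\hat p)$. Always $\Phi(\hat p_n)\le\log(1/\pi_*)$, and $\Pr[n<m]\le2/m$. Finally, (A1) gives

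$$J_T(p)\le\frac1{\pi_*}\sum_{t,y}|\eta_y[w_t]|\lesssim\bar\eta,$$

because $\eta_y[w_0]=-\sum_{j\ge1}\eta_y[w_j]$. Thus $\mathbb E\Phi(\tilde p)\lesssim G+\bar\eta/\sqrt m$, and Lemma A5 applies. □

The two constructions below use the following terms. For $f:\mathcal X\to[0,\infty]$, let $f^*$ be its decreasing rearrangement under $P$. Then $K(fP;v)=\int_0^vf^*$ for $v\le1$. Couple $X$ with a uniform variable $U$ on $(0,1)$ so that $f(X)=f^*(U)$. The *slice* of $f$ over an interval $I$ is the cell $x\mapsto\Pr[U\in I|X=x]$. Its mass is the length of $I$, and slices over disjoint intervals sum to at most $1$. To *trim* a cell by $g$ is to keep the heavier of its restrictions to $\{g\ge0\}$ and $\{g<0\}$.

**Lemma A7.** *For every $y$, we have $\Gamma_y(s)\lesssim G$.*

**Proof.** *Step 1: reduction to a linear process.* Let $\zeta(x)=\varsigma_x\xi_y(x)$ with independent uniform signs, and put

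$$\mathcal L_T=\sum_t\zeta[w_t]\log z_y(w_t).$$

By Lemma A3, $c_0\zeta(x)\preceq\nu_y(x)$. Taking the product of the martingale couplings and applying Jensen's inequality gives $\mathbb E\Phi_y(c_0\zeta/2)\le\mathbb E\Phi_y(\nu_y/2)$. The process $\mathcal L_T$ is symmetric and vanishes at the constant encoder. Thus (A12) and Lemma A6 imply

$$\mathbb E\sup_{T\in\mathcal C}|\mathcal L_T|\le2\,\mathbb E\sup_{T\in\mathcal C}\mathcal L_T\lesssim G.\tag{A13}$$

*Step 2: the scales.* Fix a realization of $\zeta$ and put $\sigma=\xi_y/P\le1$. Let $\Lambda(u)$ be the length of the interval $\{\lambda\ge0:e^{-\lambda}v_y(\lambda)>u\}$. Set $u_j=s4^{-j}$ and $\Lambda_j=\Lambda(u_j)\le j\log4$. By Fubini's theorem and monotonicity,

$$\int_0^\infty K(\xi_y;e^{-\lambda}v_y(\lambda))\,d\lambda=\int_0^s\sigma^*(u)\Lambda(u)\,du\le3\Sigma,\qquad\Sigma=\sum_{j\ge1}u_j\sigma^*(u_j)\Lambda_j<\infty.$$

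Lemma A1 gives $\Gamma_y(s)\le18\,\mathbb E\Sigma$.

Consider the indices with $\Lambda_j>0$, and put $t_j=u_je^{\Lambda_j}$. Since $v_y$ is nonincreasing, the definition of $\Lambda_j$ gives $v_y\ge t_j$ on $[0,\Lambda_j)$ and $v_y\le t_j$ on $(\Lambda_j,\infty)$. Hence

$$t_j\le s,\qquad\Pr[|\ell_y(X)|\ge\Lambda_j]\ge t_j,\qquad t_{j+1}\le t_j.$$

The last inequality is immediate if $\Lambda_{j+1}=\Lambda_j$. Otherwise, it follows by evaluating $v_y$ between these two points. Thus $b_j=\sqrt{u_jt_j}=u_je^{\Lambda_j/2}$ satisfies $u_j\le b_j\le s2^{-j}$ and $b_{j+1}\le b_j/2$.

*Step 3: the cells.* For each $j$ that contributes a positive term to $\Sigma$, let $A_j$ be the slice of $\sigma$ over $(u_j/4,u_j)$, trimmed by $\zeta$. Let $B_j$ be the slice of $|\ell_y|$ over $(b_j/2,b_j)$, trimmed by $\ell_y$. Then $|\ell_y|\ge\Lambda_j$ on the support of $B_j$, and

$$|\zeta[A_j]|\ge\tfrac38u_j\sigma^*(u_j),\qquad|\eta_y[B_j]|\ge\tfrac14\pi_y(1-e^{-\Lambda_j})b_j.$$

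There is a $\kappa\in\{1,2,3\}$ for which both

$$|\zeta[B_j+\kappa A_j]|\ge\tfrac12|\zeta[A_j]|\quad\text{and}\quad|\eta_y[B_j+\kappa A_j]|\ge\tfrac15|\eta_y[B_j]|.$$

Indeed, each inequality fails for at most one value. For the first, subtract the expressions for two values of $\kappa$. For the second, use $(\kappa'-\kappa)B_j=\kappa'(B_j+\kappa A_j)-\kappa(B_j+\kappa'A_j)$.

Put $w_j=(B_j+\kappa A_j)/4$. These cells sum to at most $1$, and $b_j/4\le4P[w_j]\le3b_j$. In particular, $P[w_j]\le s2^{-j}$ and

$$|z_y(w_j)-1|\ge(1-e^{-\Lambda_j})/60.$$

If $\Lambda_j>\log(1/\pi_*)$, then $\ell_y\le-\Lambda_j$ on the support of $B_j$. In that case,

$$4p_y[w_j]\le\tfrac12e^{-\Lambda_j}b_j+\tfrac94u_j\le3e^{-\Lambda_j/2}b_j,\qquad\text{so}\qquad z_y(w_j)\le12e^{-\Lambda_j/2}/\pi_*.$$

Use the first estimate on $z_y(w_j)$ when $\Lambda_j\le4\log(12/\pi_*)$, and the second otherwise. In both cases $|\log z_y(w_j)|\gtrsim\Lambda_j$. The logarithm is finite because $p_y[A_j]\ge\xi_y[A_j]>0$. Consequently, $\sum_j|\zeta[w_j]\log z_y(w_j)|\gtrsim\Sigma$.

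Keep finitely many cells whose terms have a common sign and sum to at least $c\Sigma$ in absolute value. Set the others to zero, and let $w_0=1-\sum_{j\ge1}w_j$. This defines an encoder in $\mathcal C$.

*Step 4: the remaining cell.* Let $\bar\eta_y=K(|\eta_y|;s)\le s$. Then $|z_y(w_0)-1|\le2\bar\eta_y/\pi_*\le1/2$, so

$$|\zeta[w_0]\log z_y(w_0)|\lesssim\bar\eta_y\big(|\zeta[1]|+K(\xi_y;s)\big).$$

We have $\mathbb E\,\zeta[1]^2\le2/m$. By (A3) and concavity,

$$\bar\eta_y\,\omega_y(s)\le\int_0^1v_y(\lambda)\,\omega_y(s)\,d\lambda\le es\,\Gamma_y(s).$$

Taking expectations, we obtain

$$\mathbb E\sup_{T\in\mathcal C}|\mathcal L_T|\ge(c-Cs)\Gamma_y(s)-C\bar\eta/\sqrt m.$$

Choose $s_*$ small, and apply (A13) and Lemma A5. □

**Lemma A8.** *We have $V(s)\lesssim G$.*

**Proof.** We may take $\nu=\sum_y\nu_y$, so that $Q(\nu)\le4|\mathcal Y|\sum_yQ(\nu_y/2)$. By Lemma A1, it suffices to fix $y$ and prove $\mathbb EK(Q(d);s)\lesssim G$ for $d=\nu_y/2$. Put $\eta=\sum_{y'}|\eta_{y'}|\le2P$, $k=32/\pi_*^3$ and $A=\{|d|\ge k\eta\}$.

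Outside $A$, we have $Q(d)\le k(|d|\wedge P)\eta/P$. By (A3),

$$K(Q(d)\mathbf 1_{A^c};s)\le k\sum_{y'}\int_0^1K(|d|\wedge P;v_{y'}(\lambda))\,d\lambda.$$

Since $K(|d|\wedge P;v)\le v\wedge K(|\nu_y|;v)$, the expectation is $O(G)$ by Lemmas A2, A4 and A7.

For the part in $A$, put $\sigma=|d|\mathbf 1_A/P$ and $u_j=s2^{-j}$. Then

$$K(Q(d)\mathbf 1_A;s)=\int_0^s\chi(\sigma^*(u))\,du\le\sum_{j\ge1}u_j\chi(\sigma^*(u_j)).$$

When $\sigma^*(u_j)>0$, let $w_j$ be the slice of $\sigma$ over $(u_j/2,u_j)$, trimmed by $d$. It is supported in $A$. Put

$$a_j=P[w_j],\qquad D_j=|d[w_j]|=|d|[w_j],\qquad E_j=\frac{D_j^2}{a_j+D_j}\ge\tfrac14u_j\chi(\sigma^*(u_j)).$$

We have $\eta[w_j]\le(D_j/k)\wedge2a_j$, and hence $\eta[w_j]^2/a_j\le4E_j/k$.

Let $q$ be $p$ with $p_y$ replaced by $p_y+d$. The vector $b=q[w_j]$ has $|b|\le a_j+D_j$ and

$$\big|b_y-\pi_y|b|\big|\ge(1-\pi_y)D_j-D_j/k\ge\pi_*D_j/2.$$

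The two sides of (A1) therefore give

$$F(q[w_j])\ge\pi_*^2E_j/2,\qquad F(p[w_j])\le\pi_*^2E_j/8.$$

Take any finite set of these cells and complete it with $w_0$. By (A1) and Cauchy–Schwarz,

$$F(p[w_0])\le\frac{(\sum_j\eta[w_j])^2}{\pi_*(1-s)}\le\frac s{\pi_*(1-s)}\sum_j\frac{\eta[w_j]^2}{a_j}\le\frac{\pi_*^2}8\sum_jE_j.$$

Since $F(q[w_0])\ge0$, it follows that $\Phi_y(d)\ge\frac14\pi_*^2\sum_jE_j$. Letting the finite set grow gives $K(Q(d)\mathbf 1_A;s)\lesssim\Phi_y(d)$. Lemma A6 finishes the proof. □

**Proof of Theorem 2(c).** The upper bound follows from Lemma 1 and part (b). For the lower bound, we may assume $h\le1$. Take $s=c\,s_0(h)$ with $c\le s_*$ small. By (A11), every encoder in $\mathcal C$ has $H(T)\le c(2+\log(4/c))h\le h$. Lemmas A7 and A8 give $\Gamma(s_0(h))\lesssim\Gamma(s)\lesssim G$. By (A2),

$$G\le\mathbb E\sup_{H(T)\le h}\big(\hat I(Y;T)-I(Y;T)\big)+\frac{|\mathcal Y|+1}m.\qquad\square$$

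### Appendix A.4. Corollaries

**Proof of Corollary 1.** Since $I(X;T)\le H(T)$, we have $G_0(r)\le G_\alpha(r)$. Lemma 1 and Theorem 2(b) give $G_\alpha(r)\lesssim\Gamma(s_\alpha(r))+1/m$. Together with (4) and concavity, this proves the first assertion and (6).

For sharpness, take an encoder with $H(T)\le1$. Independently of everything else, keep its output with probability $\theta=c\,s_\alpha(r)$, and otherwise output a new symbol. This multiplies SG by $\theta$. The new encoder has cost at most $\theta+(1-\alpha)\theta\log(e/\theta)$, which is at most $r$ for small $c$. Hence $G_\alpha(r)\gtrsim s_\alpha(r)G_0(1)$.

On a finite alphabet, $\Gamma$ is linear on $[0,\min_xp(x)]$. Thus

$$G_0(r)\lesssim\frac{s_0(r)\Gamma(1)}{\min_xp(x)}+\frac1m.$$

If $I(X;Y)>0$, some $S_y$ is positive near zero, and $\omega_y(1)\ge\pi_y/\sqrt m$. Hence $m\Gamma(1)\to\infty$. The additive terms are then negligible for large $m$, and $G_0(1)\asymp\Gamma(1)$ gives the claim. □

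**Proof of Corollary 2.** Put $n=m/N$ and $s=s_0(h)$. We have $\xi_y/P\le\sqrt{Z_x/n}$. By (A4), $Q(\nu)/P$ is stochastically dominated by $6Z/n$. Since $\mathbb E(Z-\log(e/v))_+=v$ for $v\le1$, choosing the threshold at $Z=\log(e/v)$ gives

$$\omega_y(v)\lesssim v\sqrt{\log(e/v)/n},\qquad V(v)\lesssim v\log(e/v)/n.$$

Both bounds are sharp at $v=s$. Indeed, $s\ge1/N$ implies

$$\bar K(g;s)\ge a\min\{s,\Pr[g(X)/P(X)\ge a]\}\qquad(a>0),$$

with $X$ independent of $g$. For $g=\xi_y$, the level $a=\frac12\sqrt{\log(e/s)/n}$ is reached with probability at least $s/2$. For $g=Q(\nu)$, apply (A5) with $j=\max\{1,\lfloor\log_{64}(1/s)\rfloor\}$. A level of order $\log(e/s)/n$ is then reached with probability at least $s/64$.

Finally, $S_y(\lambda)=1$ for $\lambda<\log(1+\gamma)$, and $S_y(\lambda)=0$ for $\lambda\ge-\log(1-\gamma)$. Integration in (2) gives $\Gamma_y(s)\asymp\gamma s\sqrt{\log(e/s)/n}$. Now use (4), $\log(e/s)\asymp\log(e/h)$ and $hN\ge1$. □

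**Proof of Corollary 3.** By concavity, it suffices to evaluate $\Gamma(1)$. We have $\mathbb EQ(\nu)(x)\le2p(x)\wedge m^{-1}$. Lemma A3 gives $\mathbb E|\nu(x)|\ge c_0\varepsilon_m(x)$, so Jensen's inequality gives a matching lower bound. Therefore

$$V(1)=\sum_x\mathbb EQ(\nu)(x)\asymp\sum_x(p(x)\wedge m^{-1})\le\varepsilon:=\sum_x\varepsilon_m(x).$$

The support is infinite, so $mV(1)\to\infty$ and the additive terms in (4) are negligible.

In case 1, every $S_y$ vanishes. In case 2, every $S_y$ has bounded support, some $S_y$ is positive near zero, and $\omega_y(1)\asymp\varepsilon$. Concavity then gives $\sum_y\Gamma_y(1)\asymp\varepsilon$.

In case 3, $S_y\ge\pi_*$ everywhere and $\sum_y\xi_y=\xi^P$. By Lemma A1,

$$\sum_y\Gamma_y(1)\asymp\int_0^\infty\mathbb EK(\xi^P;e^{-\lambda})\,d\lambda.$$

We have $\varepsilon_m(x)\le\xi^P(x)\le\varepsilon_m(x)\sqrt{Z_x}$. The ratio $\varepsilon_m(x)/p(x)$ is nondecreasing in $x$, so it is at most $\varepsilon/R(x)$. Thus, for $v\le1$,

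$$\max\Big\{v\varepsilon,\sum_{R(x)\le v}\varepsilon_m(x)\Big\}\le\mathbb EK(\xi^P;v)\le2\sum_{R(x)\le v^{1/4}}\varepsilon_m(x)+2\varepsilon v^{1/4}.$$

The lower bound uses the constant cell $v$ and the indicator of $\{R\le v\}$. For the upper bound, apply $\sum_xw(x)p(x)\sqrt{Z_x}\le(v\sum_xp(x)Z_x)^{1/2}$ on $\{R>v^{1/4}\}$. Put $v=e^{-\lambda}$ and integrate. Both sides then have order $\sum_x\varepsilon_m(x)\log(e/R(x))$. □
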